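# Towards Explaining Warm Restarts: Which Learning Orders Can a Learning Rate Schedule Produce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wei and Ma showed that a large initial learning rate can improve generalization by reversing the order in which a two-layer network learns two patterns. We ask which of the $n!$ orders of $n$ patterns a schedule can produce when the data and the network are fixed. We answer this in a version of their model in which every pair of patterns can be reversed. A decaying schedule produces only 312-avoiding orders, and for sufficiently separated patterns it produces all of these, a Catalan number. Schedules with warm restarts produce all $n!$ orders. We determine how many restarts each order needs, up to a factor independent of the patterns. This number is unbounded even for three patterns. As a consequence, there is a distribution on which warm restarts generalize better than every decaying schedule that fits the training set.

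## 1 Introduction

Practitioners choose among many shapes of learning rate schedule. Some lower the rate once, some lower it several times, and some repeatedly raise it again [9, 12]. Theory says little about when a more elaborate shape yields a network that no simpler shape can yield.

Li, Wei and Ma [8] explained the benefit of one drop through *learning order*. When an example contains two predictive patterns, the network fits it with the one it learns first and then ignores the other. The noise of a large learning rate suppresses fine patterns, so it changes which one comes first. With two patterns there are two orders, and their two schedules produce both.

In this paper we consider $n$ patterns and all schedules. Each pattern has a *speed*, at which it is learned without noise, and a *tolerance*, the largest learning rate at which it can be learned. No schedule can favor a pattern that is much worse than another on both counts. We therefore number the patterns from slow and tolerant (pattern $1$) to fast and fragile (pattern $n$).

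An order $\prec$ is *312-avoiding* if there are no $i<j<k$ with $k\prec i\prec j$. These are the orders in which $1,\dots,n$ can leave a stack, and there are $\frac1{n+1}\binom{2n}{n}$ of them [6].

**Theorem 1.1** (Informal, decaying schedules). *A non-increasing schedule can produce only 312-avoiding orders. For sufficiently separated patterns it can produce each of them. For every $d$, some order can be produced with $d$ drops of the learning rate but not with $d-1$.*

**Theorem 1.2** (Informal, warm restarts). *Every order is produced by some schedule. If the order is not 312-avoiding, the number of restarts needed is proportional to the largest ratio $\mathrm{speed}(j)/\mathrm{speed}(i)$ over triples $i<j<k$ with $k\prec i\prec j$.*

The order $3\prec1\prec2$ shows why restarts help. Pattern 1 must prevail over pattern 2, so noise must keep erasing pattern 2. Steady noise that does this also suppresses the more fragile pattern 3. Noise that comes in bursts erases both, but pattern 3 is fast enough to recover between bursts.

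### 1.1 Related Work

The closest work is [8]. We take from it the block network, the noisy update, the split of the weights into signal and noise, and the idea of a pattern that is visible only through a second difference. That paper compares two schedules on two patterns. Nakkiran [10] makes a similar comparison for a convex problem. You et al. [14] observe that successive drops bring in more complex patterns, and Barsbey et al. [3] find that large rates reduce reliance on spurious features. Pezeshki et al. [11] study how one feature starves another of gradient.

Optimal schedules have been derived for regression models with power-law spectra [4, 7], and non-monotone schedules are known to accelerate optimization [1]. To our knowledge, earlier work neither classifies the attainable learning orders nor proves that generalization can require restarts. Our restart mechanism is in the spirit of the forget-and-relearn hypothesis of Zhou et al. [15].

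Chen et al. [5] show that wide networks retain kernel-like behavior under noise and weight decay. The two-time kernel that we use is a case of the neural dynamical kernel of Avidan, Li and Sompolinsky [2], who derive the corresponding integral equation at infinite width and constant temperature. We prove the finite-width version that we need. The resulting equations resemble the two-rate model of motor adaptation [13], in which a fast, forgetful process and a slow, retentive one share an error signal.

## 2 Setup and Notations

**Data distribution.** There are $n\ge2$ patterns. Pattern $j$ has an amplitude $a_j\in(0,1/\sqrt n]$ and a scale $r_j\in(0,1/2]$. Put $h_j=r_j^2$. The pattern consists of four points of $\mathbb R^3$:
$$a_j\big(\sqrt{1-h_j},\,\pm r_j,\,0\big)\ \text{ with label }+1,\qquad a_j\big(\sqrt{1-h_j},\,0,\,\pm r_j\big)\ \text{ with label }-1.$$
This is a symmetric form of the distribution $\mathcal Q$ of [8].

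A *task* is a nonempty set $S\subseteq[n]$. We fix any family of $P$ tasks that includes all pairs. The input has a block of three coordinates for each task $S$ and each $j\in S$, so each task has its own copy of its patterns.

To sample from $\mathcal D$, draw a task $S$ and a label $y$ uniformly. Fill each block $(S,j)$ with an independent uniform point of pattern $j$ with label $y$, and set all other blocks to zero.

Let $\mathcal X$ be the set of inputs supported on a single task $S$ whose block $(S,j)$ is $\alpha_j\in[0,1]$ times a point of pattern $j$, with any label $y_j$. These inputs have norm at most 1.

**Two-layer neural network model.** Each block $b$ feeds its own $m$ neurons:
$$f(x)=\sum_b f^b(x),\qquad f^b(x)=\sum_{k=1}^m v_{b,k}\,[\langle U_{b,k},x_b\rangle]_+ .$$
The $v_{b,k}$ are independent, uniform in $\{\pm m^{-1/2}\}$, and fixed. We train $U$.

**Training objective.** We minimize $\widehat L(U)=\mathbb E_{\widehat{\mathcal D}}\,\ell(yf(x))$, where $\widehat{\mathcal D}$ is the empirical distribution. We assume that $\ell$ is convex, $\ell'$ is 1-Lipschitz, $\ell'(1)=0$, and $-\ell'(z)\ge c_\ell(1-z)$ on $[0,1]$ for some $c_\ell>0$. This covers the squared loss and, after rescaling the weights, the logistic loss with label smoothing. It excludes the plain logistic loss of [8], which has no finite minimizer.

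**Speed and tolerance.** For $u\ge0$ define
$$\varphi_u(c)=c\Big(\frac14+\frac{\arcsin(e^{-u}c)}{2\pi}\Big),\qquad \psi_j(u)=\frac{a_j^2}{4P}\big[\varphi_u(1)-2\varphi_u(1-h_j)+\varphi_u(1-2h_j)\big].$$
The speed of pattern $j$ is $\mu_j=\psi_j(0)$ and its tolerance is $\theta_j=\mu_jh_j$. Lemma A.1 shows that $\mu_j\asymp a_j^2r_j/P$, so $\theta_j\asymp a_j^2r_j^3/P$.

**Notations.** Constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $c_\ell$. We fix a sufficiently small constant $\varepsilon_0$ and then a sufficiently large constant $C_0$. Hidden constants do not depend on these two. We also fix an accuracy $\varepsilon\in(0,\varepsilon_0]$ and a number $\kappa\ge1$. "W.h.p." means with probability at least $1-e^{-\kappa}$.

## 3 Main Results

A *schedule* is a sequence $\eta_0,\dots,\eta_{T-1}\in(0,1]$. With weight decay $\lambda\in[0,1/2]$, the update is
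$$U_{t+1}=(1-\eta_t\lambda)U_t-\eta_t\big(\nabla\widehat L(U_t)+\xi_t\big).$$
The entries of $U_0$ and of the $\xi_t$ are independent centered Gaussians with variances $\tau_0^2>0$ and $\tau_\xi^2>0$.

The number of *restarts* of a schedule is the largest number of times it crosses a level upwards:
$$R=\max_{\vartheta}\#\{t:\eta_t<\vartheta\le\eta_{t+1}\}.$$
The schedule is *decaying* if $R=0$. A gradual warm-up followed by a decay has $R=1$.

A pattern may be learned and erased many times, so we read the order off the final network.

**Definition 3.1.** Training *produces* the order $\prec$ if the following holds at time $T$. For every task $S$, with $\prec$-first pattern $i$, and every example $(x,y)$ of $\mathcal D$ from that task,
$$yf^{(S,i)}(x)\ge1-\varepsilon\qquad\text{and}\qquad |f^{(S,j)}(x)|\le\varepsilon\quad\text{for } j\in S\setminus\{i\}.$$

A pattern that is both much slower and much less tolerant than another can never precede it (Lemma A.2(e)). Our first assumption excludes such pairs and also excludes near ties.

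**Assumption 3.2** (Separation). For some $\Lambda\ge C_0(n/\varepsilon)^6$ and all $j<n$, we have $\mu_{j+1}\ge\Lambda\mu_j$ and $\theta_{j+1}\le\theta_j/\Lambda$.

It follows that $h_{j+1}\le h_j/\Lambda^2$. We call the patterns *steep* if moreover $\theta_{j+1}\le\theta_j\mu_1/(\Lambda\mu_n)$ for all $j<n$. For an example, take $h_j=\frac14\Lambda^{-(n+1)(j-1)}$ and choose small amplitudes with $\mu_{j+1}=\Lambda\mu_j$.

**Assumption 3.3** (Over-parameterization). Let $Q=nPT\kappa/\varepsilon$. We have $\tau_0,\tau_\xi\le Q^{-C_0}$ and $m\ge(Q/\min\{\tau_0,\tau_\xi\})^{C_0}$. The training inputs lie in $\mathcal X$, and $\widehat{\mathcal D}$ is within total variation distance $Q^{-4}$ of $\mathcal D$.

Both assumptions are in force below. Our two schedules, Algorithm 1 (Decay) and Algorithm 2 (Restart), are specified in Section 4. They use $\lambda=0$, $\tau_0=\tau_\xi$ and $T\le\mathrm{poly}(1/\theta_n)$. Define
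$$\Delta(\prec)=\max\{\mu_j/\mu_i:\ i<j<k,\ k\prec i\prec j\},$$
with $\Delta(\prec)=1$ if $\prec$ is 312-avoiding.

**Theorem 3.4** (Analysis of Algorithm Decay). *If the patterns are steep and $\prec$ is 312-avoiding, then Algorithm 1 is decaying and produces $\prec$ w.h.p. For $n=2d+2$ and the order $2,1,4,3,\dots,n,n-1$, it uses $d+1$ distinct rates.*

**Theorem 3.5** (Analysis of Algorithm Restart). *For every order $\prec$, Algorithm 2 has $O(n^5\varepsilon^{-4}\Delta(\prec))$ restarts and produces $\prec$ w.h.p.*

**Theorem 3.6** (Lower bounds for all schedules). *There is a constant $c>0$ such that the following hold for every $\lambda\in[0,1/2]$ and all $T,\tau_0,\tau_\xi$ allowed by Assumption 3.3.*

1. *If $\prec$ is not 312-avoiding, any schedule with fewer than $c\Delta(\prec)$ restarts w.h.p. fails to produce $\prec$.*
2. *If $n=2d+2$, any decaying schedule with at most $d$ distinct rates w.h.p. fails to produce $2,1,4,3,\dots,n,n-1$.*

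For steep patterns, decay therefore produces exactly the 312-avoiding orders. Every other order needs at least $c\Lambda$ restarts.

The width is polynomial in $\kappa$, so a union bound covers all schedules of length at most $T$ with rates in a fixed finite set. The lower bounds thus extend to rules that choose such rates, and the stopping time, adaptively.

Order matters for generalization when the patterns occasionally disagree. Let the tasks be the pairs, and take $\alpha=\varepsilon_0/2$, $\varepsilon=\alpha/4$ and $\kappa=6$. To sample a *conflict example* from $\mathcal C_\prec$, draw a pair $i\prec j$ and a label $y$ uniformly. Fill the block of $i$ with $\alpha$ times a random point of label $y$, and the block of $j$ with a random point of label $-y$. A network *fits* the training set if $yf(x)\ge1-\alpha$ on it.

**Corollary 3.7** (Generalization). *Train on $N\ge Q^{C_0}$ independent samples of $(1-p)\mathcal D+p\,\mathcal C_\prec$, where $p=1/(200N)$. Each of the following holds with probability at least $0.99$.*

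1. *The schedule of Theorem 3.4 or 3.5 fits the training set and has test error zero.*
2. *Any schedule ruled out for $\prec$ by Theorem 3.6 either fails to fit, or has error at least $1/\binom n2$ on $\mathcal C_\prec$ and hence test error at least $p/\binom n2$.*

For the order $3\prec1\prec2$, the errors on conflict examples are $0$ and at least $1/3$. The gap on the mixture is only inverse polynomial in the iteration budget.

**Decoupling the iterates.** Let $B_{s,t}=\prod_{l=s}^{t-1}(1-\eta_l\lambda)$. Following [8], write $U_t=\overline U_t+\widetilde U_t$ with signal $\overline U_t=-\sum_{s<t}\eta_sB_{s+1,t}\nabla\widehat L(U_s)$. The entries of the noise $\widetilde U_t$ are Gaussian with variance $\sigma_t^2$, where $\sigma_0=\tau_0$ and $\sigma_{t+1}^2=(1-\eta_t\lambda)^2\sigma_t^2+\eta_t^2\tau_\xi^2$. Define the *heat* and its increments by
$$H_t=\log\frac{\sigma_t}{B_{0,t}\sigma_0},\qquad\delta_t=H_{t+1}-H_t>0.$$
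For $s\le t$, corresponding entries of $\widetilde U_s$ and $\widetilde U_t$ have correlation $e^{-(H_t-H_s)}$.

**Decomposition of network outputs.** For a task $S$ and $j\in S$, define the *margin* of pattern $j$ recursively by
$$M_j(t)=\sum_{s<t}\nu_sB_{s+1,t}\,\psi_j(H_t-H_s),\qquad \nu_s=\eta_sg_s,\qquad g_s=-\ell'\Big(\sum_{j\in S}M_j(s)\Big).\tag{3.1}$$
The task will be clear from context. For a set $I$ of steps, we call $\nu(I)=\sum_{s\in I}\nu_s$ its *residual* and $\sum_{s\in I}\eta_s$ its *duration*. For $x\in\mathcal X$ supported on $S$, put $F_t(x)=\sum_{j\in S}\alpha_jy_jM_j(t)$. Let $f_t$ be the network at time $t$.

**Lemma 3.8.** *For every schedule, w.h.p. $|f_t(x)-F_t(x)|\le\varepsilon/2$ for all $t\le T$ and $x\in\mathcal X$.*

It remains to understand the deterministic system (3.1).

## 4 Characterization of Algorithms 1 and 2

Here $\lambda=0$ and $\tau_0=\tau_\xi$, so $H_t=\frac12\log(1+\sum_{s<t}\eta_s^2)$. Thus $\delta_s\le\eta_s^2/2$. Both algorithms will have $\sum_s\eta_s^2\le1$, which also gives $\delta_s\ge\eta_s^2/4$.

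For $D\ge1$, a *stage* $(\eta,D)$ consists of $\lceil D/\eta\rceil$ steps at rate $\eta$. Its duration lies in $[D,2D]$. Its squared rates sum to at most $2\eta D$, so it adds heat at most $\eta D$.

Let $L=C_1(n/\varepsilon)^2$ for a large constant $C_1$. We take $C_0$ large enough that $\Lambda\ge18L^3$. Set
$$\theta_{n+1}=\frac{\theta_n\mu_1}{\Lambda\mu_n},\qquad q(i)=\max\{k:k\preceq i\},\qquad\eta^{(i)}=L\theta_{q(i)+1}.$$

**Algorithm 1 (Decay).** Go through the patterns $i$ in the order $\prec$, and run the stage $(\eta^{(i)},L/\mu_i)$ for each. We call this stage *round $i$*.

**Algorithm 2 (Restart).** Run rounds $i=1,\dots,n$ in numerical order. Round $i$ is defined as follows, where $H^\circ$ is the heat at its start.

- Let $J=\{j:i<j<q(i),\ i\prec j\}$. For $j\in J$, let $j^-$ be the next smaller element of $J\cup\{i\}$.
- Put $G_i=1$. For $j\in J$, let $G_j$ be the least power of two that is at least $L^2\mu_j/\mu_i$. Let $G$ be the largest of these numbers.
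- There are $G$ integer strings $(d_j)_{j\in J}$ with $0\le d_j<G_j/G_{j^-}$. For each string, in lexicographic order, run the stage $(\eta^{(i)},L/(G\mu_i))$ starting at heat $H^\circ+\sum_{j\in J}2h_jd_j$.
- After each stage take one step, a *kick*, whose rate brings the heat to the next starting value. The last kick brings it to $H^\circ+h_i/L$.

Both algorithms reserve round $i$ for pattern $i$, in the following sense. We call round $i$ *clean* if

- **(P1)** its duration is at least $L/\mu_i$;
- **(P2)** each of its steps $s$ has $H_T-H_s\le2h_i/L$;
- **(P3)** in every task whose $\prec$-first pattern is $i$, every other pattern $j$ has $M_j(s)\lesssim L^{-1/2}$ at each of its steps.

**Lemma 4.1.** *In the setting of Theorem 3.4, every round of Algorithm 1 is clean.*

**Lemma 4.2.** *For every order, Algorithm 2 is well defined and every round is clean.*

**Lemma 4.3.** *If round $i$ is clean, then $M_i(T)\ge1-\varepsilon/2$ in every task whose $\prec$-first pattern is $i$.*

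## 5 Characterization of Arbitrary Schedules

Now allow any schedule and any $\lambda\in[0,1/2]$. We say that $i$ *beats* $j$ if $M_i(T)\ge1-2\varepsilon_0$ in the task $\{i,j\}$.

For a large constant $A$, the steps that pattern $i$ still remembers form the final segment
$$I_i=\{s<T:\ H_T-H_s\le Ah_i,\ B_{s,T}\ge1/A\}.$$
Let $\chi=\tau_\xi^2/\sigma_T^2$. For $i<j$, define the *exposure*
$$Z_{ij}=\mu_i\sum_{s\in I_i}\eta_s\min\{1,\chi\eta_s/\theta_j\}.$$
It measures how much pattern $i$ could learn while noise keeps pattern $j$ from fitting the task. The next lemma shows that exposure decides the outcome unless there are many restarts.

**Lemma 5.1.** *Let $i<j$.*

*(a) If $i$ beats $j$, then $Z_{ij}+(R+1)\mu_i/\mu_j\gtrsim1$.*

*(b) If $j$ beats $i$, then $Z_{ij}\lesssim\varepsilon_0$.*

A decaying schedule must also visit particular ranges of rates.

**Lemma 5.2.** *There is a constant $A'$ such that every decaying schedule satisfies the following.*

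*(a) If $i$ and $i+2$ both beat $i+1$, some step has $\theta_{i+1}\le\chi\eta_s\le A'\theta_i$.*

*(b) If $n$ beats $n-1$, some step has $\chi\eta_s\le A'\theta_n$.*

## 6 Proof Sketches

### 6.1 Proof Sketch for the Constructions

Pattern $j$ needs residual about $1/\mu_j$ to be learned, and heat about $h_j$ erases it. Algorithm 1 keeps it out of a round in one of two ways: the round is too short for it, or the rate exceeds its tolerance. The order is 312-avoiding exactly when one of these applies to every later pattern.

Algorithm 2 adds a third way. It spreads round $i$ over a Cantor-like set of heat values. For $j\in J$, no piece of this set at scale $h_j$ lasts long enough to learn $j$. For a faster pattern $k\prec i$, there are so few pieces at scale $h_k$ that $k$ relearns in each of them before much residual reaches $i$. Full proofs are in Appendix C.

### 6.2 Proof Sketch for the Lower Bounds

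While the rate stays below its tolerance, pattern $j$ lets through residual $O(1/\mu_j)$, plus $O(1/\theta_j)$ per unit of heat. The first amount is paid again only after a restart. The second is counted by the exposure, which increases with $j$. So if $i$ beats $j$ but loses to some $k>j$, it must have collected residual $\Omega(1/\mu_i)$ in portions of size $O(1/\mu_j)$, one per restart. Full proofs are in Appendix D.

## 7 Conclusion

In this model, the shape of a schedule limits which patterns the network can end up relying on. Each additional drop can give new orders, but decay never gives more than $4^n$ of the $n!$. The others require many restarts.

We have not determined which 312-avoiding orders decay can produce when the patterns are not steep. Our proofs also do not cover minibatch noise or the plain logistic loss. It would be interesting to test the three-pattern example on image data.

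## References

[1] N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. arXiv:2103.01338.

[2] Y. Avidan, Q. Li, H. Sompolinsky. Connecting NTK and NNGP: A unified theoretical framework for wide neural network learning dynamics. arXiv:2309.04522.

[3] M. Barsbey, L. Prieto, S. Zafeiriou, T. Birdal. Large learning rates simultaneously achieve robustness to spurious correlations and compressibility. arXiv:2507.17748.

[4] B. Bordelon, F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774.

[5] Z. Chen, Y. Cao, Q. Gu, T. Zhang. A generalized neural tangent kernel analysis for two-layer neural networks. arXiv:2002.04026.

[6] D. Knuth. *The Art of Computer Programming*, Vol. 1, §2.2.1.

[7] B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, L. Wu. Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay. arXiv:2602.06797.

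[8] Y. Li, C. Wei, T. Ma. Towards explaining the regularization effect of initial large learning rate in training neural networks. arXiv:1907.04595.

[9] I. Loshchilov, F. Hutter. SGDR: Stochastic gradient descent with warm restarts. arXiv:1608.03983.

[10] P. Nakkiran. Learning rate annealing can provably help generalization, even for convex problems. arXiv:2005.07360.

[11] M. Pezeshki et al. Gradient starvation: A learning proclivity in neural networks. arXiv:2011.09468.

[12] L. Smith. Cyclical learning rates for training neural networks. arXiv:1506.01186.

[13] M. Smith, A. Ghazizadeh, R. Shadmehr. Interacting adaptive processes with different timescales underlie short-term motor learning. *PLoS Biology*, 2006.

[14] K. You, M. Long, J. Wang, M. Jordan. How does learning rate decay help modern neural networks? arXiv:1908.01878.

[15] H. Zhou, A. Vani, H. Larochelle, A. Courville. Fortuitous forgetting in connectionist networks. arXiv:2202.00155.

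## A Basic Properties and Toolbox

**Lemma A.1.** *Fix a pattern and drop its index. Then $\mu\asymp a^2r/P$ and $\mu\le1/n$. The function $\psi$ is positive and non-increasing, and for $u,u'\ge0$,*
$$\psi(u)\lesssim\mu(1+u/h)^{-3/2},\qquad\psi(u)\ge\mu\big(1-O(\sqrt{u/h})\big),\qquad\mu\,\psi(u+u')\ge\psi(u)\psi(u').$$
*In particular, $\int_0^\infty\psi\lesssim\theta$, and $\psi(Ah)\gtrsim\mu$ for every constant $A$.*

*Proof.* The series for $\arcsin$ gives
$$\varphi_u(c)=\sum_{k\ge0}b_ke^{-ku}c^{k+1},\qquad b_k\ge0,\qquad\sum_kb_k=\tfrac12.\tag{A.1}$$
This implies $\mu\le a^2\le1/n$. Each $c^{k+1}$ is convex on $[0,1]$, so $\psi/\mu$ is a probability mixture of the functions $e^{-ku}$. This gives positivity and monotonicity. It also gives the third inequality, by Chebyshev's association inequality.

With $\rho=e^{-u}$ we compute
$$\varphi_u''(c)=\frac{\rho(2-\rho^2c^2)}{2\pi(1-\rho^2c^2)^{3/2}}.$$
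For $0<z\le1/2$, this shows $\varphi_u''(1-z)\lesssim(u+z)^{-3/2}$, with a matching lower bound when $u\le1$. The second difference in $\psi$ equals $\iint_{[0,h]^2}\varphi_u''(1-z-z')\,dz\,dz'$, and
$$\iint_{[0,h]^2}(u+z+z')^{-3/2}dz\,dz'\asymp h^2(u+h)^{-3/2}.$$
This proves the estimate of $\mu$ and the first inequality.

Since $\arcsin$ is $\frac12$-Hölder, $\psi(0)-\psi(u)\lesssim a^2\sqrt u/P\lesssim\mu\sqrt{u/h}$, which is the second inequality. The bound on $\psi(Ah)$ follows by iterating the third inequality with a step small enough for the second. ∎

**Lemma A.2.** *Fix any schedule, any task $S$ and any $j\in S$.*

*(a) The margins are nonnegative, their sum $M(t)$ is at most 1, and $c_\ell(1-M(t))\le g_t\le1$.*

*(b) (Retention) For $t\le t'$, we have $M_j(t')\ge B_{t,t'}\,\mu_j^{-1}\psi_j(H_{t'}-H_t)\,M_j(t)$.*

*(c) (Budget) For every interval $V$, we have $\sum_{s<t,\,H_s\in V}\nu_sB_{s+1,t}\lesssim1/\mu_j+|V|/\theta_j$.*

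*(d) (Forgetting) For $K\ge1$, the steps with $H_t-H_s\ge Kh_j$ contribute $O(K^{-1/2})$ to $M_j(t)$.*

*(e) (Dominance) For $i\in S$, we have $M_i(t)\lesssim\mu_i/\mu_j+\theta_i/\theta_j$.*

*None of these uses Assumption 3.2.*

*Proof.* (a) Use induction. If $0\le M(t)\le1$, then $c_\ell(1-M(t))\le g_t\le1-M(t)$. The existing terms of (3.1) do not increase with $t$, so $M(t+1)\le M(t)+\nu_t\sum_j\mu_j\le1$.

(b) Apply the third inequality of Lemma A.1 to each term with $s<t$.

(c) Choose a constant $c_0>0$ with $\psi_j(c_0h_j)\ge\mu_j/2$. Suppose first that $|V|\le c_0h_j$, and let $s_1$ be the last step in the sum. Since $M_j(s_1)\le1$, the earlier terms total at most $2/\mu_j$. The last term is at most $1\le1/\mu_j$. For general $V$, cut it into such intervals.

(d) Group the steps into heat intervals of length $h_j$. By (c) and Lemma A.1, their contribution is $\lesssim\sum_{l\ge0}(K+l)^{-3/2}$.

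(e) Group the steps into heat intervals of length $h_i$. This gives $M_i(t)\lesssim\sum_{l\ge0}\mu_i(1+l)^{-3/2}(1/\mu_j+h_i/\theta_j)$. ∎

### A.1 Proof of Lemma 3.8

**The limiting equation.** Write $\hat x_b=x_b/\|x_b\|$ and define, omitting zero blocks,
$$\mathcal K_u(x,x')=\sum_b\|x_b\|\,\|x'_b\|\,\varphi_u(\langle\hat x_b,\hat x_b'\rangle).$$
For a sequence of predictors $f_s$, let
$$\mathcal V_t[f](x)=-\sum_{s<t}\eta_sB_{s+1,t}\,\mathbb E_{(x',y')\sim\mathcal D}\big[y'\ell'(y'f_s(x'))\,\mathcal K_{H_t-H_s}(x,x')\big].$$
A point of pattern $j$ has cosines $1$ and $1-2h_j$ with the two points of its own label, and cosine $1-h_j$ with the other two. Also, $-\ell'(y'F_s(x'))=g_s$ on every example of a task. Comparing with (3.1) gives $F_t=\mathcal V_t[F]$ on $\mathcal X$. By Lemma A.2(a), $|F_t|\le1$ there.

**Concentration.** We have
$$\frac{\min\{\tau_0,\tau_\xi\}}{2T}\le\sigma_t\le2T\max\{\tau_0,\tau_\xi\}.$$
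For the lower bound, consider the noise added at the last step before $t$ with rate at least $1/T$, or the initialization if there is no such step. The later steps multiply it by at least $(1-\frac1{2T})^T\ge\frac12$.

Let $\omega=Q^{-4}$. W.h.p. the following hold for every block, all $s\le t\le T$, and all $\hat x,\hat x'$ among the four unit directions of that block. Here $\widetilde U_{t,k}$ is the noise in neuron $k$.

1. The fraction of neurons with $\langle\widetilde U_{t,k},\hat x\rangle\ge0$ and $\langle\widetilde U_{s,k},\hat x'\rangle\ge0$ is within $\omega$ of $\frac14+\frac1{2\pi}\arcsin(e^{-(H_t-H_s)}\langle\hat x,\hat x'\rangle)$.
2. The fraction with $|\langle\widetilde U_{t,k},\hat x\rangle|\le3T/\sqrt m$ is at most $\omega$.
3. $|\sum_kv_k[\langle\widetilde U_{t,k},\hat x\rangle]_+|\le\omega$.

The first two follow from Hoeffding's inequality. The mean in the first is the Gaussian orthant probability, and the mean in the second is at most $3T/(\sigma_t\sqrt m)$. The summands in the third are independent, symmetric, and dominated in absolute value by Gaussians of variance $\sigma_t^2/m$. Their sum is therefore sub-Gaussian with variance proxy $\sigma_t^2$. Assumption 3.3 allows a union bound over these $O(nPT^2)$ events.

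**Induction on $t$.** Suppose $|f_s|\le2$ on $\mathcal X$ for all $s<t$. Then $|\ell'|\le3$ at those steps, so each row of $\overline U_s$ has norm at most $3T/\sqrt m$ for $s\le t$. Hence only the neurons in item 2 can have different activations under $U_s$ and $\widetilde U_s$.

Split $f_t(x)$ into noise and signal parts, keeping the true activations. By items 2 and 3, the noise part has absolute value at most $n(\omega+3T\omega)$. The signal part is $\mathcal V_t[f](x)$ with two changes: $\widehat{\mathcal D}$ replaces $\mathcal D$, and the true fractions of jointly active neurons replace the orthant probabilities. The second change alters the kernel by at most $3\omega$. Therefore
$$|f_t-\mathcal V_t[f]|\le\omega':=20nT\omega\quad\text{on }\mathcal X,$$
and the same holds at earlier times.

By (A.1), $\mathcal K_u(x,x')=\langle\Phi(x),\Gamma_u\Phi(x')\rangle$. Here $\Phi(x)=(\sqrt{b_k}\,\|x_b\|\,\hat x_b^{\otimes(k+1)})_{b,k}$ has squared norm at most $1/2$, and $\Gamma_u$ multiplies component $k$ by $e^{-ku}$. So $\mathcal V_t[f]=\langle z_t,\Phi\rangle$, where $z_0=0$ and
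$$z_{s+1}=\Gamma_{\delta_s}\Big((1-\eta_s\lambda)z_s-\eta_s\mathbb E_{\mathcal D}\big[y\ell'(yf_s(x))\Phi(x)\big]\Big).$$
Define $z_s^*$ in the same way from $F$, so that $F_s=\langle z_s^*,\Phi\rangle$.

Replacing $f_s$ by $\langle z_s,\Phi\rangle$ changes $z_{s+1}$ by at most $\omega'$. After this replacement, the update is a gradient step of size at most 1 on a convex 1-smooth function, followed by a contraction. Such a map is nonexpansive, so $\|z_t-z_t^*\|\le t\omega'$. Thus $|f_t-F_t|\le(T+1)\omega'\le\varepsilon/2$, which also continues the induction. ∎

## B Proof of Main Theorems

*Proof of Theorems 3.4 and 3.5.* By Lemmas 4.1–4.3, the first pattern of every task ends with margin at least $1-\varepsilon/2$. By Lemma A.2(a), every other margin is at most $\varepsilon/2$. Lemma 3.8, applied to inputs with one nonzero block, shows that training produces $\prec$.

Algorithm 1 is decaying because $q$ is non-decreasing along $\prec$. For the order $2,1,4,3,\dots$, the function $q$ takes the $d+1$ values $2,4,\dots,n$.

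In Algorithm 2, each $j\in J$ satisfies $i<j<q(i)$ and $q(i)\prec i\prec j$. So $G\le2L^2\Delta(\prec)$ in every round, and the rate changes at most $4nL^2\Delta(\prec)$ times.

In both algorithms the total duration is at most $3nL/\mu_1$. Every rate is at least $L\theta_{n+1}$, as shown for kicks in Appendix C. Hence $T\le3n/(\mu_1\theta_{n+1})$. This is polynomial in $1/\theta_n$, since $n$, $\Lambda$ and $1/\mu_1$ are at most $1/\theta_n$. ∎

*Proof of Theorem 3.6.* On the event of Lemma 3.8, producing $\prec$ implies the deterministic statement
$$i\text{ beats }j\text{ whenever }i\prec j.\tag{B.1}$$
We show that (B.1) fails for the schedules in question.

For part 1, take $i<j<k$ with $k\prec i\prec j$ and $\mu_j/\mu_i=\Delta(\prec)$. Since $\theta_k<\theta_j$, Lemma 5.1(b) gives $Z_{ij}\le Z_{ik}\lesssim\varepsilon_0$. Lemma 5.1(a) then gives $R+1\gtrsim\Delta(\prec)$. As $\Delta(\prec)\ge\Lambda\ge C_0$, we conclude that $R\gtrsim\Delta(\prec)$.

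For part 2, Lemma 5.2 gives a value of $\chi\eta_s$ in $[\theta_{i+1},A'\theta_i]$ for each $i=2,4,\dots,2d$, and a value in $(0,A'\theta_n]$. These $d+1$ intervals are disjoint because $\Lambda>A'$. ∎

*Proof of Corollary 3.7.* With probability at least $0.995$, no conflict example is drawn. Given this, the expected total variation distance between $\widehat{\mathcal D}$ and $\mathcal D$ is at most $\sqrt{8P/N}$. By Markov's inequality, it is at most $Q^{-4}$ with probability at least $0.998$. In that case the training set contains all $8P$ examples of $\mathcal D$. Lemma 3.8 fails with probability at most $e^{-6}<0.003$.

A network that produces $\prec$ has $yf\ge1-2\varepsilon\ge1-\alpha$ on $\mathcal D$. By homogeneity, it has $yf\ge\alpha(1-\varepsilon)-\varepsilon>0$ on $\mathcal C_\prec$. This proves part 1.

Suppose a network fits and has error less than $1/\binom n2$ on $\mathcal C_\prec$. Then for each pair $i\prec j$, it classifies some conflict example correctly. Lemma 3.8 gives
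$$M_j(T)\le\alpha M_i(T)+\varepsilon\qquad\text{and}\qquad M_i(T)+M_j(T)\ge1-\alpha-\varepsilon.$$
So $M_i(T)\ge1-2\alpha-2\varepsilon\ge1-2\varepsilon_0$. This is (B.1), which we have ruled out. ∎

## C Proofs for Algorithms 1 and 2

We use two bounds throughout. First, suppose $\sum_s\eta_s^2\le1$. A step with rate at least $L\theta_j$ has $\eta_s\le4\delta_s/(L\theta_j)$. So all such steps together contribute to $M_j(t)$ at most
$$\frac4{L\theta_j}\sum_{s<t}\delta_s\,\psi_j(H_t-H_s)\le\frac4{L\theta_j}\int_0^\infty\psi_j\lesssim\frac1L.\tag{C.1}$$
Second, round $l$ has duration at most $3L/\mu_l$, because a stage $(\eta,D)$ and its kick last at most $3D$. So the rounds $l>j$ together contribute to $M_j(t)$ at most
$$\mu_j\sum_{l>j}\frac{3L}{\mu_l}\le\frac{6L}\Lambda\le\frac1L.\tag{C.2}$$

*Proof of Lemma 4.1.* (P1) holds by definition. Every $l\succeq i$ has $q(l)\ge i$. By steepness, the squared rates from round $i$ onwards therefore sum to at most
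$$\sum_l\frac{2L^2\theta_{i+1}}{\mu_l}\le\frac{4L^2\theta_{i+1}}{\mu_1}\le\frac{4L^2\theta_i}{\Lambda\mu_n}\le\frac{h_i}L.$$
This gives (P2). Applied to the first round, it also gives $\sum_s\eta_s^2\le1$.

For (P3), let $j\succ i$ and consider a round $l\preceq i$. If $l>j$, it is covered by (C.2). If $l<j$, then $q(l)<j$, since otherwise $l<j<q(l)$ and $q(l)\prec l\prec j$. The round then has rate at least $L\theta_j$ and is covered by (C.1). ∎

*Proof of Lemma 4.2.* Fix a round $i$ and write $q=q(i)$. If $J$ is nonempty, then $G\mu_i\le2L^2\mu_{n-1}\le2L^2/\Lambda$. So the stage length $L/(G\mu_i)$ is at least 1 in all cases. (P1) holds by definition.

**Geometry of a round.** For $i\le k\le q$, let $k^*$ be the largest element of $J\cup\{i\}$ that is at most $k$. A *$k$-group* consists of the stages that share the digits $(d_j)_{j\le k}$, together with their kicks. There are $G_{k^*}$ such groups. In each, the values $H_s$ lie in an interval that starts at $H^\circ+\sum_{j\le k}2h_jd_j$ and has length at most
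$$\sum_{j\in J,\,j>k}\frac{2h_jG_j}{G_{j^-}}+\frac{L^2\theta_{q+1}}{G\mu_i}\ \le\ W_k:=\frac{9L^2\theta_k}{\Lambda G_{k^*}\mu_i}.$$
Here we used $G_{j^-}\ge G_{k^*}$, $G\ge G_{k^*}$, $G_j\le2L^2\mu_j/\mu_i$ and $\sum_{j>k}\theta_j\le2\theta_k/\Lambda$.

If $k\in J\cup\{i\}$, then $G_k\ge\mu_k/\mu_i$, so $W_k\le h_k/(2L)$. This has two consequences.

- For $j\in J$, distinct $j$-groups are more than $h_j$ apart. Indeed, let $j'\le j$ be the first digit at which they differ. They lie in $j'$-groups whose intervals have length at most $h_{j'}/2$ and start at least $2h_{j'}$ apart.
- Every step of the round has $H_s\le H^\circ+h_i/(2L)$.

So every kick adds heat at least $h_q/(2L)>0$, and the schedule is well defined. Round $l$ adds heat exactly $h_l/L$. This gives (P2) and $\sum_s\eta_s^2=e^{2H_T}-1\le1$. A kick has rate $\eta_s\ge\eta_s^2\ge2\delta_s\ge h_q/L\ge\eta^{(i)}$.

**Effect of a round.** We claim three facts about round $i$.

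(i) *If $j>i$ and $i\prec j$, the round contributes $O(1/L)$ to $M_j$ at every time.* For $j>q$ this is (C.1). Otherwise $j\in J$. A heat interval of length $h_j$ then meets at most one $j$-group, whose duration is at most $3L/(G_j\mu_i)\le3/(L\mu_j)$. Sum over such intervals using Lemma A.1.

(ii) *In a task containing $i$ and some $k>i$ with $k\prec i$, the round contributes $O(1/L)$ to $M_i$.* Here $k\le q$ and $k\notin J$, so $k^*<k$ and $G_{k^*}\le2L^2\mu_k/(\Lambda\mu_i)$. Apply Lemma A.2(c) for pattern $k$ to each $k$-group. The residual of the round is then
$$\lesssim G_{k^*}\Big(\frac1{\mu_k}+\frac{W_k}{\theta_k}\Big)\lesssim\frac{L^2}{\Lambda\mu_i}\le\frac1{L\mu_i}.$$

(iii) *Once the round has ended, each of its steps has $H_t-H_s\ge Lh_j$ for all $j>i$.* This holds because $h_i/(2L)\ge Lh_j$.

**Proof of (P3).** Let $i$ be the first pattern of a task, let $j$ be another of its patterns, and consider a step of round $i$.

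If $j>i$, the rounds before $i$ together contribute $O(L^{-1/2})$ to $M_j$, by (iii) and Lemma A.2(d). Round $i$ contributes $O(1/L)$ by (i).

If $j<i$, the rounds before $j$ contribute $O(L^{-1/2})$ in the same way. Round $j$ contributes $O(1/L)$ by (ii), because $i>j$ and $i\prec j$. The rounds after $j$ are covered by (C.2). ∎

*Proof of Lemma 4.3.* By (P2) and Lemma A.2(c), round $i$ has residual $O(1/\mu_i)$. By (P1), one of its steps has $g_s\lesssim1/L$. Lemma A.2(a) and (P3) give $M_i(s)\ge1-O(nL^{-1/2})$. By (P2), Lemma A.2(b) and Lemma A.1,
$$M_i(T)\ge\big(1-O(L^{-1/2})\big)M_i(s).$$
These hidden constants do not depend on $C_1$, so a large $C_1$ completes the proof. ∎

## D Proofs for Arbitrary Schedules

We first record two properties of $I_i$. Choose $A\ge16$ so that the bound in Lemma A.2(d) is at most $1/8$ for $K=A$.

The steps with $B_{s,T}<1/A$ form an initial segment $\{s<s_1\}$. If it is nonempty, then $B_{s_1,T}\le2/A$, so it contributes at most $B_{s_1,T}M_i(s_1)\le1/8$ to $M_i(T)$. For $s\in I_i$, Lemma A.1 gives $B_{s+1,T}\psi_i(H_T-H_s)\asymp\mu_i$. Hence, in any task containing $i$,
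$$\mu_i\nu(I_i)\lesssim M_i(T)\le\tfrac14+\mu_i\nu(I_i).\tag{D.1}$$

Next, $\sigma_T=\sigma_{s+1}B_{s+1,T}e^{H_T-H_{s+1}}$ and $1-e^{-2\delta_s}=\eta_s^2\tau_\xi^2/\sigma_{s+1}^2$. On $I_i$ we have $\sigma_{s+1}\asymp\sigma_T$ and $\delta_s\le A$. Therefore
$$\delta_s\asymp\chi\eta_s^2\qquad(s\in I_i).\tag{D.2}$$

*Proof of Lemma 5.1.* Work in the task $\{i,j\}$ and put $w_s=\eta_s\min\{1,\chi\eta_s/\theta_j\}$.

(a) If $\chi\eta_s\ge\theta_j$, then $\nu_s\le w_s$. The other steps of $I_i$ form at most $R+1$ runs of consecutive steps. By (D.2), such a run $I$ spans heat $O(\theta_j\sum_{s\in I}w_s)$. Since $B_{s+1,T}\ge1/A$, Lemma A.2(c) gives $\nu(I)\lesssim1/\mu_j+\sum_{s\in I}w_s$. Summing over runs,
$$\mu_i\nu(I_i)\lesssim Z_{ij}+(R+1)\mu_i/\mu_j.$$
By (D.1), the left side is at least $1/2$.

(b) We may assume that $I_i$ is nonempty, with first step $s_0$. We have $M_i(T)\le2\varepsilon_0$. For small $\varepsilon_0$, Lemma A.2(b) then gives $M_i(s)\le1/4$ on $I_i$.

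The steps of $I_i$ in any heat interval of length $h_j$ have total weight $\sum w_s\lesssim1/\mu_j$. Indeed, $w_s\lesssim\delta_s/\theta_j$, the increments $\delta_s$ of all but the last step sum to at most $h_j$, and the last step has $w_s\le1$. By Lemma A.1, every $s'$ therefore satisfies
$$\sum_{s\in I_i,\ s>s'}w_s\,\psi_j(H_s-H_{s'})\lesssim1.\tag{D.3}$$

The steps with $H_s-H_{s_0}<Ah_j$ have total weight $O(1/\mu_j)$. At any other step $s\in I_i$, the steps before $s_0$ contribute at most $1/8$ to $M_j(s)$. Lemma A.2(a) gives $1\le g_s/c_\ell+M_i(s)+M_j(s)$, so
$$\frac12\le\frac{g_s}{c_\ell}+\sum_{s'\in I_i,\ s'<s}\nu_{s'}\psi_j(H_s-H_{s'}).$$
Multiply by $w_s\le\eta_s$, sum over these $s$, and apply (D.3). We obtain $\sum_{s\in I_i}w_s\lesssim1/\mu_j+\nu(I_i)$. By (D.1), $Z_{ij}\lesssim1/\Lambda+M_i(T)\lesssim\varepsilon_0$. ∎

*Proof of Lemma 5.2.* By (D.2), for every $i$ and every $A'>0$,
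$$\mu_i\sum_{s\in I_i,\ \chi\eta_s>A'\theta_i}\eta_s\le\frac{\mu_i}{A'\theta_i}\sum_{s\in I_i}\chi\eta_s^2\lesssim\frac1{A'}.\tag{D.4}$$
In part (b), (D.1) gives $\mu_n\sum_{s\in I_n}\eta_s\ge1/2$. So (D.4) proves (b) once $A'$ is large.

For (a), put $j=i+1$ and $k=i+2$. Lemma 5.1 with $R=0$ gives $Z_{ij}\gtrsim1$ and $Z_{jk}\lesssim\varepsilon_0$. Let $I'=\{s\in I_i:\chi\eta_s<\theta_j\}$. This is a final segment because the schedule is decaying.

We claim that $I'\subseteq I_j$. Otherwise the last step $s^*$ outside $I_j$ lies in $I'$. It has $B_{s^*,T}\ge1/A$, so it must have $H_T-H_{s^*}>Ah_j$. Then
$$h_j\lesssim\sum_{s\ge s^*}\chi\eta_s^2\le\theta_j\,(1+Z_{jk}/\mu_j).$$
This says $1\lesssim\mu_j+Z_{jk}\lesssim1/\Lambda+\varepsilon_0$, a contradiction.

Hence $I'$ contributes at most $Z_{jk}\lesssim\varepsilon_0$ to $Z_{ij}$. By (D.4), the steps with $\chi\eta_s>A'\theta_i$ contribute $O(1/A')$. Since $Z_{ij}\gtrsim1$, some step of $I_i$ lies in neither set when $A'$ is large. This proves (a). ∎
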